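# Escalating Recommenders

Claude

*Autonomous unpublished manuscript*

### The Exact Value of Feedback for Daily Active Users in a Dual-System Hawkes Model

**Abstract.** In the System-2 recommender model of Agarwal, Usunier, Lazaric and Nickel, each session excites future visits through a fast, impulsive channel with decay rate $\beta_1$ and a slow, utility-driven channel with decay rate $\beta_2$. We ask how many more daily active users a platform can obtain by reacting to the user than by serving its best fixed mix of content. Suppose the best fixed mix makes the user active on a fraction $p$ of days. When impulses fade well within a day, we prove that no policy exceeds
$$1-(1-p)^{1+\ln(\beta_1/\beta_2)},$$
and that this bound is sharp for every $p$ and every such pair of decay rates. It is approached by escalation, in which the content becomes more impulsive as the user becomes more engaged. On the extremal inventories, which are close to criticality, schedules fixed in advance gain nothing in the limit. Content of pure utility is asymptotically optimal among fixed mixes there, yet every asymptotically optimal adaptive policy delivers vanishing utility per session.

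## 1 Introduction

People return to a platform both because it is useful and because it is hard to put down. Following Kleinberg et al. (2022), Agarwal et al. (2024) model these motives by a Hawkes process with two kernels. The *moreishness* of a session triggers further visits soon afterwards (System 1), and its *utility* triggers them over a longer period (System 2). They show how to separate the two effects statistically.

Their discussion raises two further points. A platform might alternate between useful and moreish sessions, and it might optimize daily active users (DAU), which they equate with the integral of the intensity. That integral counts sessions, whereas DAU counts days: twenty visits in one evening count once. For the session count, as for any objective that adds over sessions, a fixed mix of content is optimal. For DAU this fails, which leads to two questions.

- *How many more active days can a recommender obtain by reacting to the user?*
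- *What must it serve in order to obtain them?*

The intuition behind our answer is as follows. Useful content spreads visits over many days. Moreish content bunches them together, but it may sustain much higher levels of activity. A fixed mix has to compromise, while a feedback policy can serve, at each level of activity, the most useful content that still sustains that level.

We make the following contributions.

- We show that feedback can at most raise the probability of an inactive day to the power $1+\ln(\beta_1/\beta_2)$. This holds for every inventory, every policy and every individual day. See Section 3.
- We show that the exponent is exact and that a simple escalation policy approaches it. On the inventories involved, the gain requires feedback, and obtaining all of it drives the utility per session to zero. See Section 4.

## 2 Preliminaries and Problem Setup

### 2.1 The Dual-System Hawkes Process

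Fix one user with base intensity $\mu>0$ and decay rates $\beta_1>\beta_2>0$. Write
$$T_1=1/\beta_1,\qquad T_2=1/\beta_2,\qquad r=\beta_1/\beta_2,\qquad \sigma=1-1/r .$$
A *session* is a pair $a=(a_1,a_2)$ of nonnegative numbers, its moreishness and its utility. The user starts with no history, arrives at times $t_1<t_2<\cdots$, and is served sessions $a(t_i)$. The conditional intensity is
$$\lambda_t=\mu+\beta_1X_{t-}+\beta_2Y_{t-},$$
where
$$X_t=\sum_{t_i\le t}a_1(t_i)e^{-\beta_1(t-t_i)},\qquad Y_t=\sum_{t_i\le t}a_2(t_i)e^{-\beta_2(t-t_i)} .$$
We call $S_t=X_t+Y_t$ the *excitation*. Each session has an infectivity $\alpha$, a slack $\varepsilon$, a utility share $\theta$ and a mean delay $D$:
$$\alpha=a_1+a_2,\qquad \varepsilon=1-\alpha,\qquad \theta=a_2/\alpha,\qquad D=(1-\theta)T_1+\theta T_2 .$$
We set $\theta=0$ if $\alpha=0$.

### 2.2 Inventories and Policies

The *inventory* $A$ is a compact set of sessions with $\alpha<1$. Agarwal et al. ensure stability by capping both $a_1$ and $a_2$ at $1/2$. We require only stability, and treat their cap in Proposition 2.

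A *policy* chooses each $a(t_i)\in A$ using the parameters, the history and private randomness. A *schedule* is a policy in which $a(t)$ is a deterministic measurable function of time, as in their Assumption 2. A *static* policy always serves the same session.

### 2.3 Goal

The excitation jumps by $\alpha$ at each arrival and otherwise decreases at rate $\lambda-\mu$. Therefore
$$\mathbb E S_t=\mu t-\mathbb E\sum_{t_i\le t}\varepsilon(a(t_i)). \tag{1}$$
This standard balance settles all additive objectives, including sessions and utility per unit time.

**Proposition 1.** *For any bounded measurable reward $\varrho\ge0$ per session, the optimal long-run expected reward per unit time is $\mu\sup_{a\in A}\varrho(a)/\varepsilon(a)$. Static policies achieve the same supremum.*

*Proof.* By (1), the expected total slack up to time $t$ is at most $\mu t$, which gives the upper bound. The static policy $a$ has long-run session rate $\mu/\varepsilon(a)$. ∎

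Now fix a day length $w>0$. Day $j$ is *active* if there is an arrival in $(jw,(j+1)w]$. Define
$$\mathrm{DAU}(\pi)=\liminf_{n\to\infty}\frac1n\sum_{j<n}\mathbb P_\pi(\text{day }j\text{ is active}).$$
Let $p$ be the supremum of DAU over static policies. Our goal is to find how large $\mathrm{DAU}(\pi)$ can be, given $p$.

## 3 The Gain from Feedback

We start with a platform that cares about one day only. Consider the system
$$T_1u'=h-u,\qquad T_2v'=h-v,\qquad h=1-\exp\Big(-\max_{a\in A}(a_1u+a_2v)\Big) \tag{2}$$
on the invariant square $[0,1]^2$. Its solutions decay exponentially. Since $h$ is nondecreasing in $u$ and $v$, the system is cooperative, so its flow preserves the coordinatewise order.

**Lemma 1.** *For every solution of (2), every policy and all $0\le s\le t$,*
$$\mathbb E\,e^{-u(0)X_t-v(0)Y_t}\ \ge\ e^{-\mu\int_0^sh}\;\mathbb E\,e^{-u(s)X_{t-s}-v(s)Y_{t-s}} .$$
*Equality holds if $A$ is a single session.*

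*Proof.* Let $F_\tau=\exp\big(-u(t-\tau)X_\tau-v(t-\tau)Y_\tau-\mu\int_0^{t-\tau}h\big)$. Between arrivals, (2) gives $F'_\tau=h(t-\tau)\lambda_\tau F_\tau$. An arrival multiplies $F$ by at least $1-h(t-\tau)$. So $F$ is a bounded submartingale, and it is a martingale if $A$ is a single session. ∎

Put $u_0=1-e^{-\beta_1w}$ and $v_0=1-e^{-\beta_2w}$. Integrating the intensity over a day without arrivals gives
$$\mathbb P(\text{day }j\text{ is inactive})=e^{-\mu w}\,\mathbb E\,e^{-u_0X_{jw}-v_0Y_{jw}}. \tag{3}$$
Let $H(A)=w+\int_0^\infty h$ for the solution started at $(u_0,v_0)$, and let $H^\circ=\sup_{a\in A}H(\{a\})$. Lemma 1 with $s=t$ yields
$$\mathbb P_\pi(\text{day }j\text{ is inactive})\ge e^{-\mu H(A)},\qquad 1-p=e^{-\mu H^\circ}. \tag{4}$$

To compare $H(A)$ with $H^\circ$, define
$$k_\alpha(m)=\frac{1-e^{-\alpha m}}{m-1+e^{-\alpha m}},\qquad f(m)=\sup_{a\in A}D(a)\,k_{\alpha(a)}(m).$$
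For $0<\alpha\le1$ we have $1/k_\alpha(m)=\psi(\alpha m)/\alpha-1$, where $\psi(x)=\frac x2+\frac x2\coth\frac x2$. Hence $1/k_\alpha$ is increasing and convex in $m$. With $\xi=\varepsilon/\alpha$,
$$\xi+\frac m2\ \le\ \frac1{k_\alpha(m)}\ \le\ \xi+\frac m2+\frac{m^2}{12}. \tag{5}$$

The next two lemmas are proved in the Appendix. The first reduces (2) to a scalar integral, and the second is the source of the logarithm.

**Lemma 2.** *Start (2) at $(q,q)$ with $0<q\le1$. Then $u\le v$, the function $v$ decreases strictly to $0$, and for $0<s\le\infty$,*
$$\int_0^sh\ \le\ \int_{v(s)}^qf+\sigma(T_2q+2T_1).$$
*If $A=\{a\}$, then also $\int_0^\infty h\ge D\int_0^qk_\alpha$.*

**Lemma 3.** *Let $A'$ be a set of sessions with $D\in[\tau_1,\tau_2]\subset(0,\infty)$ and $D\int_0^{v_0}k_\alpha\le c$. If $q\le\big(1+\frac12(1-\tau_1/\tau_2)\big)v_0$, then*
$$\int_0^q\sup_{A'}Dk_\alpha(m)\,dm\ \le\ c\,\big(1+\ln(\tau_2/\tau_1)\big).$$

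The kernels $\beta_1e^{-\beta_1t}$ and $\beta_2e^{-\beta_2t}$ cross at time $t_\times=\ln r/(\beta_1-\beta_2)$.

**Assumption 1.** $w\ge4t_\times$.

This says that System 1 is short-lived on the scale of a day. For example, if $T_1$ is one hour and $T_2$ is one week, then $4t_\times$ is under 21 hours.

**Theorem 1.** *Under Assumption 1, for every inventory, base intensity, policy $\pi$ and day $j$,*
$$\mathbb P_\pi(\text{day }j\text{ is active})\ \le\ 1-(1-p)^{1+\ln r}\ \le\ (1+\ln r)\,p .$$
*Without Assumption 1, the same holds with $1+\ln r+6t_\times/w$ in place of $1+\ln r$.*

*Proof.* The second inequality is Bernoulli's. By (4), the first follows from $H(A)\le(1+\ln r)H^\circ$. Let
$$c=\sup_{a\in A}D\int_0^{v_0}k_\alpha,\qquad W=T_2v_0\le\min(w,T_2).$$
Since $u_0>v_0$, order preservation and Lemma 2 give $H^\circ\ge w+c$.

We first bring the solution started at $(u_0,v_0)$ below a point of the diagonal. Let $s_1$ be the first time at which $u=\max(v,v_0)$, and put $q=u(s_1)$. Before $s_1$ we have $h\le1-e^{-u}$. It follows that $s_1$ is finite and that
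$$h\le k_1(u)(u-h)\le-2T_1u'/u\quad\text{on }[0,s_1].$$
Hence $\int_0^{s_1}h\le g:=2T_1\ln(u_0/v_0)$. Since $T_2v'\le h$, we also have $T_2q\le W+g$. The state at time $s_1$ is at most $(q,q)$, so Lemma 2 gives
$$H(A)\le w+\int_0^qf+g+\sigma(W+g+2T_1). \tag{6}$$

The function $x/(e^x-1)$ is decreasing and is at most $(1-e^{-x})/x$. Thus
$$g=2T_1\int_{\beta_2w}^{\beta_1w}\frac{dx}{e^x-1}\le 2T_1\ln r\cdot\frac Ww=\frac{2t_\times}{w}\,\sigma W. \tag{7}$$
Under Assumption 1 this is at most $\sigma W/2$. Therefore
$$q\le(1+\sigma/2)v_0,\qquad H(A)\le w+\int_0^qf+2\sigma(W+T_1). \tag{8}$$
By Lemma 3 the integral is at most $c(1+\ln r)$. It remains to show that $2\sigma(W+T_1)\le w\ln r$.

Put $y=\ln r/\sigma$, so that Assumption 1 reads $w\ge4T_1y$. Since $r/y=(r-1)/\ln r\le(r+1)/2$,
$$\frac{2(W+T_1)}{w}\le\min\Big\{2,\frac{r+1}4\Big\}+\frac1{2y}.$$
Now $y=\int_0^1 r\,(1-t+tr)^{-1}dt$ is increasing and concave in $r$, and hence so is $y-1/(2y)$. The latter equals $1/2$ at $r=1$ and exceeds $2$ at $r=7$, where $y>2.27$. So it is at least $\min\{2,(r+1)/4\}$ for all $r\ge1$. This gives $2(W+T_1)/w\le y$, as required.

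For general $w$, (7) gives $g\le2t_\times$ and $q-v_0\le2t_\times v_0/w$. Since $f$ is nonincreasing and $v_0f(v_0)\le c$, Lemma 3 gives $\int_0^qf\le c(1+\ln r+2t_\times/w)$. Since $T_1\le t_\times$ and $\sigma\le\ln r$, the last two terms of (6) total at most $w\ln r+6t_\times$. ∎

A large gain needs nearly critical sessions with very different delays, as the next result shows.

**Proposition 2.** *Under Assumption 1, the exponent in Theorem 1 can be replaced by $7+\ln\ln(1+1/\varepsilon_{\min})$, where $\varepsilon_{\min}=\min_A\varepsilon$. If $A\subseteq[0,1/2]^2$, it can be replaced by $6$.*

*Proof.* By (8) and $v_0f(v_0)\le c$, we have $H(A)\le4w+c/2+\int_0^{v_0}f$. We split the inventory into groups and add their contributions to the integral.

If $\xi\ge v_0/3$, then (5) gives $Dk_\alpha(m)\le3Dk_\alpha(v_0)\le3c/v_0$. These sessions contribute at most $3c$. All other sessions have $\alpha>3/4$ and $v_0k_\alpha(v_0)\ge1$, and hence $D\le c$.

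Let $\Lambda=2\ln(1+1/\varepsilon_{\min})$. Of the remaining sessions, those with $D\le c/\Lambda$ contribute at most $c$ by (5). Those with $D\in[c/\Lambda,c]$ contribute at most $c(1+\ln\Lambda)$ by Lemma 3. Since $H^\circ\ge w+c$, the first claim follows.

Under the cap, $\alpha>3/4$ forces $1/3<\theta<2/3$. The remaining delays then lie within a factor of two, and these sessions contribute at most $c(1+\ln2)$. ∎

## 4 Tightness and Escalation

Theorem 1 allows the platform to prepare for a single chosen day. We now show that one feedback policy can approach the bound on average over all days.

Fix $\beta_1,\beta_2$ and $w$. Fix also a nonincreasing Lipschitz function $\Delta:[0,1]\to[T_1,T_2]$, extended by constants to $\mathbb R$, and put
$$M=\max_{0\le\gamma\le1}\gamma\Delta(\gamma),\qquad I(b)=\int_0^b\Delta .$$
For $i=1,\dots,L$, let *item $i$* be the session with slack $e^{-i}/L^2$ and delay $\Delta(i/L)$. Higher items are more infective and have no larger utility share. The *ladder* $A_L$ is the convex hull of these items, so a static policy may mix them within a session.

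**Definition 1 (Escalation).** At an arrival at time $t$, the escalation policy serves item $\lceil\ln S_{t-}\rceil$, clipped to $\{1,\dots,L\}$.

**Theorem 2.** *Take the inventory $A_L$ and a base intensity $\mu=\mu_L$ with $2L\mu_L\to\kappa\in(0,\infty)$. As $L\to\infty$:*

*(a) The best static DAU tends to $1-e^{-\kappa M}$, and so does the supremum over schedules.*

*(b) The DAU of the escalation policy tends to $1-e^{-\kappa I(1)}$, and so does the supremum over all policies.*

*(c) Suppose $\Delta(1)=T_1$. For any policies whose DAU tends to $1-e^{-\kappa I(1)}$, the utility per session*
$$\limsup_{t\to\infty}\frac{\mathbb E\sum_{t_i\le t}a_2(t_i)}{\mathbb E\,\#\{i:t_i\le t\}}$$
*tends to zero.*

Thus a static policy earns the largest rectangle under $\Delta$, and feedback earns the whole area.

**Corollary 1.** *Under Assumption 1, fix $p\in(0,1)$. Over all inventories and base intensities with best static DAU equal to $p$, and over all policies,*
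$$\sup\mathrm{DAU}(\pi)=1-(1-p)^{1+\ln r}.$$

*Proof.* Take $\Delta(\gamma)=\min(T_2,T_1/\gamma)$. Then $M=T_1$ and $I(1)=T_1(1+\ln r)$. Choose $\mu_L=-\ln(1-p)/H^\circ$. By (10) below, $2L\mu_L\to-\ln(1-p)/M$. Now apply Theorems 1 and 2(b). ∎

In this example, item $\lfloor L/r\rfloor$ has no moreishness and its utility tends to one. By (10), it is asymptotically optimal among static policies. Part (c) applies to the same inventory.

The rest of this section proves Theorem 2. All error terms are uniform over sessions, states, times and policies. We write $\langle\cdot\rangle_t$ for the average over times $\tau\in[0,t]$.

### 4.1 Static policies and the upper bound

For $a\in A_L$ let $\gamma(a)=L^{-1}\ln(1/\varepsilon(a))$, which lies in $(0,1+o(1)]$. Then
$$D(a)\le\Delta(\gamma(a))+o(1),\qquad\text{and hence}\qquad \gamma(a)D(a)\le M+o(1). \tag{9}$$
To see this, write $a$ as a mixture of items and note that $\varepsilon$ and $\alpha D$ are affine in $a$. Items with $i\le\gamma(a)L-3\ln L$ have slack at least $L\varepsilon(a)$, so their total weight is at most $1/L$. All other items have delay at most $\Delta(\gamma(a))+o(1)$, and $\alpha=1-o(1)$.

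By order preservation, Lemma 2 with $q=v_0$ and with $q=1$, and (5),
$$H(\{a\})=2L\gamma(a)D(a)+O(1),\qquad H^\circ=2LM+o(L). \tag{10}$$
The second formula uses (9) for the upper bound and the items themselves for the lower bound. This proves the static part of (a).

Next let $m=e^{-xL}$ with $0\le x\le1$. By (5), $mk_\alpha(m)\le\min(2,m/\varepsilon)$. This is at most $1/L$ when $\varepsilon\ge Lm$. When $\varepsilon<Lm$, (9) gives $D\le\Delta(x)+o(1)$. So $mf(m)\le2\Delta(x)+o(1)$. Using also $\varepsilon\ge e^{-L}/L^2$ in (5), we obtain
$$\int_{e^{-bL}}^1f\le2LI(b)+o(L)\quad(0<b\le1),\qquad \int_0^{e^{-L}}f=O(\ln L). \tag{11}$$
Lemma 2 now gives $H(A_L)\le2LI(1)+o(L)$. By (4), this proves the upper bound in (b).

We also need a truncated version. Fix $b\in(0,1)$, start (2) at $(1,1)$, and let $s_b$ be the time at which $v=e^{-bL}$. For $s\in[s_b,s_b+w]$ and $jw\ge s$, equations (3) and (11) and Lemmas 1 and 2 give
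$$\mathbb P(\text{day }j\text{ is inactive})\ge e^{-\kappa I(b)-o(1)}\,\mathbb E\exp(-e^{-bL}S_{jw-s}).$$
Averaging over $s$ and $j$, we find that every policy satisfies
$$1-\mathrm{DAU}\ \ge\ e^{-\kappa I(b)-o(1)}\,\limsup_{t\to\infty}\big\langle\mathbb E\exp(-e^{-bL}S_\tau)\big\rangle_t . \tag{12}$$

### 4.2 The escalation policy

Fix $\delta\in(0,1/5)$ and a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[2\delta,1-\delta]$ and vanishes outside $(\delta,1)$. Let $\ell\in[\delta L,2L]$, and let $\Theta\ge0$ be a function that is bounded and Lipschitz uniformly in $L$. Writing $x=(\ln S)/\ell$, define
$$\rho(x)=e^{-\int_0^x\zeta\Theta},\qquad G(S)=\int_0^S\Big[\rho\Big(\frac{\ln s}{\ell}\Big)-\rho(1)\Big]ds,\qquad R(S)=\frac{\zeta(x)\rho(x)}S,$$
$$V(X,Y)=G(S)/\mu+(T_1X+T_2Y)R(S).$$
Here $0\le G'\le1$, and $G'=R=0$ for $S\ge e^\ell$. In particular, $V$ is bounded for each $L$.

When session $a$ is served, the generator of $(X,Y)$ is
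$$\mathcal L_aV=-\beta_1X\partial_XV-\beta_2Y\partial_YV+\lambda\,[V(X+a_1,Y+a_2)-V(X,Y)],$$
where $\lambda=\mu+\beta_1X+\beta_2Y$. The following computation is carried out in the Appendix.

**Lemma 4.** *Uniformly over states, $a\in A_L$ and $\ell$,*
$$\mathcal L_aV=(1-\zeta(x))\rho(x)-\rho(1)+\lambda R\Big(D-\frac{\Theta(x)}{2\mu\ell}\Big)-\frac{\lambda\varepsilon G'}{\mu}+o(1).$$
*Moreover, $\lambda R=O(1)$, $\;0\le\partial_\ell G=O(S/L)$, and $(T_1X+T_2Y)\partial_\ell R=O(1/L)$.*

For the escalation policy take $\ell=L$ and $\Theta=2\mu L\Delta$. Where $R\ne0$, the item served has $D=\Delta(x)+O(1/L)$. Where $G'\ne0$, it has $\lambda\varepsilon=O(L^{-2})=o(\mu)$. Hence
$$\mathcal L_aV\ge\mathbf 1[S\le e^{\delta L}]-\rho(1)-o(1).$$
Since $V$ is bounded, Dynkin's formula gives
$$\limsup_{t\to\infty}\big\langle\mathbb P(S_\tau\le e^{\delta L})\big\rangle_t\le\rho(1)+o(1)\le e^{-\kappa(I(1)-3\delta T_2)}+o(1).$$
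For $\tau\in[(j-1)w,jw]$ we have $S_{jw}\ge e^{-\beta_1w}S_\tau$. By (3), day $j$ is therefore inactive with probability at most $\mathbb P(S_\tau\le e^{\delta L})+o(1)$. Average over $\tau$ and $j$, let $L\to\infty$, and then let $\delta\to0$. This completes (b).

### 4.3 Schedules

Fix a schedule and let $\bar S(t)=\mathbb ES_t$. Because the slack is deterministic, (1) gives, for almost every $t$,
$$\bar S'=\mu-\varepsilon(a(t))\,\mathbb E\lambda_t\le\mu-\beta_2\,\varepsilon(a(t))\,\bar S.$$
Consequently $\bar S\le\mu T_2L^2e^L$. Also, the times at which $\varepsilon\bar S>1$ make up a fraction at most $\mu T_2=o(1)$ of any interval $[0,t]$.

Apply Lemma 4 with
$$\ell(t)=\ln(1+\bar S(t))+3\delta L,\qquad \Theta\equiv2\mu L(M+3\delta T_2).$$
For large $L$ we have $\ell\le2L$. Since $\ell'\le\mu/(1+\bar S)$ and $|\ell'|=O(1)$, the extra drift satisfies $\mathbb E[\ell'\partial_\ell V]\le O(1/L)$.

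When $\varepsilon\bar S\le1$, we have $\ell\le(\gamma(a)+3\delta)L+\ln2$, so (9) gives $D\le\Theta/(2\mu\ell)+o(1)$. At the other times, the term containing $\lambda R$ is $O(1)$. The term containing $G'$ is never positive. Dynkin's formula therefore yields
$$\liminf_{t\to\infty}\big\langle\mathbb E[(1-\zeta(x))\rho(x)]\big\rangle_t\ge\rho(1)-o(1)\ge e^{-\Theta}-o(1).$$

The integrand is at most one and vanishes for $x\in[2\delta,1-\delta]$. If $x>1-\delta$, then $S>e^{\delta L}(1+\bar S)$, which has probability at most $e^{-\delta L}$ by Markov's inequality. If $x<2\delta$, then $S\le e^{4\delta L}$. So (12) with $b=5\delta$ gives
$$1-\mathrm{DAU}\ge e^{-\kappa(M+8\delta T_2)}-o(1).$$
Letting $\delta\to0$ completes (a), since static policies are schedules.

### 4.4 Utility per session

Take policies as in (c), and fix $b\in(0,1)$. Since $I(b)<I(1)$, the limit superior in (12) is at most $1-\nu$ for some $\nu>0$ and all large $L$. As $e^{-z}\ge1-z$, it follows that $\liminf_t\langle\mathbb ES_\tau\rangle_t\ge\nu e^{bL}$. The expected number $n_t$ of sessions up to time $t$ therefore satisfies $\liminf_t n_t/t\ge\beta_2\nu e^{bL}$.

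The average session $\bar a=n_t^{-1}\,\mathbb E\sum_{t_i\le t}a(t_i)$ lies in $A_L$. By (1), $\varepsilon(\bar a)\le\mu t/n_t\le e^{-bL}$ for large $L$ and all sufficiently large $t$. By (9),
$$\bar a_2\le\theta(\bar a)\le\frac{\Delta(b)-T_1}{T_2-T_1}+o(1).$$
Letting $b\to1$ proves (c), and with it Theorem 2. ∎

## 5 Discussion

**Alignment Depends on the Policy Class.** On the inventory of Corollary 1, a comparison of fixed recommenders finds, in the limit, no conflict between DAU and utility per session. Optimizing the same metric over feedback policies takes that utility from nearly one to nearly zero. Evidence that a retention metric is aligned within one class of recommenders need not carry over to a richer class.

**Escalation without Preference Change.** A drift towards more compulsive content is often attributed to changing tastes. Here the user's parameters never change. The drift arises because active days are counted and the two systems act on different time scales.

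## 6 Limitations

**Near-Critical Content.** The extremal inventories lie outside the cap of Agarwal et al., and they produce session rates at which a linear intensity is unrealistic. Proposition 2 shows that any large gain requires near-critical content. Corollary 1 gives the best possible guarantee in the model and should not be read as a forecast of typical gains. We have not tested the model on data.

**Remaining Cases.** We have not determined the exact exponent under the cap, or for days shorter than $4t_\times$. Parts (a) and (c) of Theorem 2 concern ladders only. Part (c) concerns utility per session and makes no claim about total utility.

## 7 Related Work

The model and the idea of alternating between kinds of sessions are due to Agarwal et al. (2024), whose theorems concern identifiability and consistency. Kleinberg et al. (2022) study the conflict between the two systems within a session. Besbes et al. (2024) compare engagement with utility in a repeated choice model.

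Control of Hawkes processes has been used to shape social activity, both without feedback (Farajtabar et al., 2014) and with it (Zarezade et al., 2018). These works control exogenous activity, and the latter demonstrates the advantage of feedback experimentally. We know of no earlier worst-case bound on that advantage for the fraction of active windows. Adaptivity gaps as an object of study go back to Dean et al. (2008). System 2 also resembles dormancy in a branching population, for which Blath et al. (2021) compare the growth rates of switching strategies in random environments.

Several of our tools are classical. Additive control of branching processes, as in Proposition 1, was studied by Pliska (1976). The static case of Lemma 1 follows from Hawkes and Oakes (1974), and its controlled case uses the multiplicative structure exploited by Nisio (1985) and Claisse (2018). The rectangle-versus-area comparison is the equal-revenue example from pricing; see Goldberg et al. (2001). The integral in Lemma 3 is a normalizing constant of the kind studied by Shtarkov (1987). Lemma 4 uses a perturbed test function (Kushner, 1984), suggested by the diffusion limit of Jaisson and Rosenbaum (2015).

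## 8 Conclusion

In the dual-system Hawkes model, feedback is worth nothing for objectives that add over sessions. For daily active users, its largest possible effect under Assumption 1 is to raise the inactive fraction of days to the power $1+\ln(\beta_1/\beta_2)$. The separation of time scales that lets a platform distinguish utility from impulse thus also determines how much it can gain by escalating from one to the other.

## References

- A. Agarwal, N. Usunier, A. Lazaric, M. Nickel. System-2 recommenders: Disentangling utility and engagement in recommendation systems via temporal point-processes. *FAccT*, 2024.
- O. Besbes, Y. Kanoria, A. Kumar. The fault in our recommendations: On the perils of optimizing the measurable. arXiv:2405.03948, 2024.
- J. Blath, F. Hermann, M. Slowik. A branching process model for dormancy and seed banks in randomly fluctuating environments. *J. Math. Biol.*, 2021.
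- J. Claisse. Optimal control of branching diffusion processes: A finite horizon problem. *Ann. Appl. Probab.*, 2018.
- B. Dean, M. Goemans, J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*, 2008.
- M. Farajtabar, N. Du, M. Gomez-Rodriguez, I. Valera, H. Zha, L. Song. Shaping social activity by incentivizing users. *NeurIPS*, 2014.
- A. Goldberg, J. Hartline, A. Wright. Competitive auctions and digital goods. *SODA*, 2001.
- A. Hawkes, D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
- T. Jaisson, M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Ann. Appl. Probab.*, 2015.
- J. Kleinberg, S. Mullainathan, M. Raghavan. The challenge of understanding what users want: Inconsistent preferences and engagement optimization. *EC*, 2022.
- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
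- M. Nisio. Stochastic control related to branching diffusion processes. *J. Math. Kyoto Univ.*, 1985.
- S. Pliska. Optimization of multitype branching processes. *Management Sci.*, 1976.
- Yu. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
- A. Zarezade, A. De, U. Upadhyay, H. Rabiee, M. Gomez-Rodriguez. Steering social activity: A stochastic optimal control point of view. arXiv:1802.07244, 2018.

## Appendix: Proofs of the Additional Lemmas

### Proof of Lemma 2

Let $d=v-u$. From (2),
$$d'=(\beta_1-\beta_2)(u-h)-\beta_2d=(\beta_1-\beta_2)(v-h)-\beta_1d. \tag{13}$$
Both $u$ and $v$ stay positive. If $d\le0$, then $h<u$, and so $d'>0$. Hence $d\ge0$ throughout. It follows that $h\le v\max_A\alpha$, so $v$ decreases strictly to zero. Since $(T_2v-T_1u)'=-d$,
$$\int_0^\infty d=(T_2-T_1)q=\sigma T_2q. \tag{14}$$

As a function of $(u,v)$, $h$ is nondecreasing and $1$-Lipschitz in the maximum norm. So almost everywhere
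$$-h'\le\max(-u',-v')=-v'+(d')_+ .$$
Differentiating (13) gives $d''\le(\beta_1-\beta_2)(d')_+-\beta_1d'$. Therefore $(d')_+$ is nonincreasing, and $\{d'>0\}$ is an initial interval. For $s$ in that interval, (13) gives $d(s)\le\sigma v(s)$. Since $v$ is decreasing, $\int_0^sd'/v\le d(s)/v(s)$. Thus
$$\int_0^\infty\frac{(d')_+}{v}\le\sigma. \tag{15}$$

At a given time, take a session attaining the maximum in (2). Put $z=(1-\theta)u+\theta v$ and $\varphi(m)=1-e^{-\alpha m}$. Then $h=\varphi(z)$, and
$$z-h=-(1-\theta)T_1u'-\theta T_2v'=-Dv'+(1-\theta)T_1d'. \tag{16}$$
The function $\chi(m)=\varphi(m)-k_\alpha(v)(m-\varphi(m))$ is concave and vanishes at $v$. Its slope there satisfies
$$-\chi'(v)=\frac{\varphi(v)-v\varphi'(v)}{v-\varphi(v)}\le1,$$
because convexity of $\varphi'$ gives $2\varphi(v)\le v(\alpha+\varphi'(v))$. Hence $\chi(z)\le v-z\le d$. Using (16) and $k_\alpha(v)\le2/v$, we get
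$$h=k_\alpha(v)(z-h)+\chi(z)\le-f(v)v'+2T_1\frac{(d')_+}{v}+d.$$
Integrating, and applying (14) and (15), proves the upper bound.

If $A=\{a\}$, put $m=((1-\theta)T_1u+\theta T_2v)/D$. Then $-Dm'=z-h\ge0$. Also $m\ge z$, because $T_2\ge D$ and $v\ge u$. So
$$h=k_\alpha(z)(z-h)\ge-Dk_\alpha(m)\,m'.$$
Since $m$ decreases from $q$ to $0$, integration proves the lower bound. ∎

### Proof of Lemma 3

We may assume $c>0$. The function $K(\alpha)=\int_0^{v_0}k_\alpha$ is smooth on $(0,1)$, has positive derivative, and ranges from $0$ to $\infty$. For $\tau\in[\tau_1,\tau_2]$, define $\alpha(\tau)$ by $\tau K(\alpha(\tau))=c$, and put $f_\tau=\tau k_{\alpha(\tau)}$. Every session in $A'$ satisfies $Dk_\alpha\le f_D$, so it suffices to bound $\int_0^q\sup_\tau f_\tau$.

Differentiation gives
$$\eta(m):=\partial_\alpha\ln k_\alpha(m)=\frac{k_\alpha(m)}{\alpha^2}\Big(\frac{\alpha m/2}{\sinh(\alpha m/2)}\Big)^2 .$$
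This is decreasing in $m$, and the squared factor lies in $[1/2,1]$ for $m\le1$. The number $\bar\eta=K'/K$ is a weighted average of $\eta$ over $[0,v_0]$, so $\eta(v_0)\le\bar\eta\le\eta(0)$.

Write $k=k_{\alpha(\tau)}$. Since $\alpha'(\tau)=-1/(\tau\bar\eta)$,
$$\partial_\tau f_\tau(m)=k(m)\big(1-\eta(m)/\bar\eta\big).$$
In particular, $f_\tau(v_0)$ is nondecreasing in $\tau$. For $m\le v_0$,
$$(\partial_\tau f_\tau(m))_+\le k(m)-\frac{k(m)^2}{2k(0)}.$$
Bounding the convex function $1/k$ by its chord gives $\int_0^{v_0}k^2\ge v_0k(0)k(v_0)$. Since $\alpha(\tau)\ge\alpha(\tau_2)$, it follows that
$$\int_0^{v_0}(\partial_\tau f_\tau)_+\le\frac c\tau-\frac{v_0}2k_{\alpha(\tau_2)}(v_0).$$
Now $\sup_\tau f_\tau\le f_{\tau_1}+\int_{\tau_1}^{\tau_2}(\partial_\tau f_\tau)_+\,d\tau$, and so
$$\int_0^{v_0}\sup_\tau f_\tau\le c+c\ln\frac{\tau_2}{\tau_1}-\frac12\Big(1-\frac{\tau_1}{\tau_2}\Big)v_0f_{\tau_2}(v_0).$$
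For $m\ge v_0$ we have $f_\tau(m)\le f_\tau(v_0)\le f_{\tau_2}(v_0)$. The negative term therefore covers the integral over $[v_0,q]$. ∎

### Proof of Lemma 4

If $S+1\le e^{\delta\ell}$, then $G$ is linear and $R$ vanishes on $[0,S+1]$, and the formula holds without error.

Otherwise $S\ge e^{\delta^2L}-1$, which tends to infinity. Put $B=T_1X+T_2Y$. Then $\lambda$ and $B$ are $O(S)$, and $1/(\mu\ell)=O(1)$. Also $G''=-\Theta(x)R/\ell$, and almost everywhere
$$G'''/\mu=O(S^{-2}),\qquad R^{(j)}=O(S^{-1-j})\quad(j=0,1,2).$$
Between arrivals, $S$ decreases at rate $\lambda-\mu$ and $B$ decreases at rate $S$. At an arrival they jump by $\alpha$ and $\alpha D$, respectively. Taylor's formula gives
$$\begin{aligned}
\mathcal L_a(G/\mu)&=G'+\frac\lambda\mu\big[G(S+\alpha)-G(S)-G'(S)\big]\\
&=G'-\frac{\lambda\varepsilon G'}\mu-\frac{\lambda\alpha^2\Theta R}{2\mu\ell}+O(1/S),\\[4pt]
\mathcal L_a(BR)&=-SR+\lambda\alpha D\,R(S+\alpha)+\mu BR'+\lambda B\big[R(S+\alpha)-R(S)-R'(S)\big]\\
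&=-\zeta\rho+\lambda\alpha DR+O(\varepsilon+1/S).
\end{aligned}$$
Adding these, and using $G'=\rho(x)-\rho(1)$, $\lambda R=O(1)$ and $\varepsilon\le L^{-2}$, proves the formula.

The bounds on the derivatives in $\ell$ follow from $\partial_\ell x=-x/\ell$, because $\rho'\le0$ and both $\rho'$ and $(\zeta\rho)'$ are bounded and supported in $[\delta,1]$. ∎
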